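\documentclass[onecolumn]{IEEEtran}

\usepackage{amsfonts, amssymb, amsmath}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}

\def\remark{\noindent\textbf{Remark. }}
\newcommand{\qed}{\hfill $\Box$\\}
\newcommand{\rqed}{\hfill $\triangle$\\}

\def\mpp{\textrm{MPP}}
\def\mmpp{\textsc{M3PP}}
\def\tmpp{\textsc{MTATMPP}}
\def\dmpp{\textsc{MTDMPP}}
\def\mmdmpp{\textsc{MMDMPP}}
\def\sat{\textsc{3SAT}}

\begin{document}

\title{Optimal Multi-Robot Path Planning on Graphs:\\ One Reduction for Four Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Yu and LaValle that multi-robot path planning on general undirected graphs ($\mpp$), with rotations allowed and swaps forbidden, is NP-complete for each of four objectives: total arrival time, makespan, total distance, and maximum distance. A single reduction from $\sat$ serves all four. Every robot in it starts two edges from its goal, and the only fact needed about waiting is that two robots cannot make opposite first moves or opposite last moves. A second reduction, in which every robot moves once, gives the same result for two groups of interchangeable robots, including the distance objectives that Yu and LaValle left as a conjecture. The hardness proofs use only the NP-hardness of $\sat$. Membership in NP uses a known bound on plan length, under the usual convention that a robot may pass through its goal.
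\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the complexity of optimal \emph{multi-robot path planning on graphs} ($\mpp$). Labeled robots travel from start vertices to goal vertices in synchronous steps, never sharing a vertex and never crossing an edge in opposite directions at once. Yu and LaValle \cite{YuLav15} proved that the decision problems for total arrival time, makespan, total distance, and maximum distance are all NP-complete. Their proof uses one construction for the two time objectives, a second with four types of gadgets for total distance, and an extension of the second for maximum distance. Distance is the difficult case because waiting is free, so that every schedule of the robots has to be considered. We obtain all four results from one small construction whose conflicts do not depend on the schedule.

{\bf Related work.} Hardness was first shown for sliding puzzles with one empty vertex \cite{Gol84,RatWar90}, and later for makespan under parallel motion \cite{Sur10}. After \cite{YuLav13,YuLav15}, Yu \cite{Yu16} treated the four objectives on planar graphs, again with separate constructions for time and distance. Ma et al.\ \cite{Ma16} showed that deciding makespan three is hard. Fioravantes et al.\ \cite{Fio24} lowered this to makespan two, even on planar graphs of bounded degree, which is the closest precedent for our two-step instances. For total distance, Geft and Halperin \cite{GefHal22} gave a direct reduction from $\sat$ on grids, asking whether all robots can follow shortest paths. The closest work in aim is Geft's recent unified treatment of trees \cite{Gef26}. It first proves that a stack rearrangement problem is hard, and then transfers this to total distance, makespan, and total arrival time by a separate argument for each, for labeled robots and for two groups. It does not treat maximum distance. Several of these results hold on restricted graph classes, whereas ours, like those of \cite{YuLav15}, concern general graphs.

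Some of our ingredients are borrowed. Representing a variable by the direction in which a full cycle turns comes from \cite{YuLav15}, as does giving all robots equal distances so that a sum and a maximum can be handled together. Opposing traffic is a known source of hardness for robots on prescribed paths \cite{Abr23}. Our way of attaching goals to a graph resembles Mycielski's construction \cite{Myc55}. The two-group reduction uses the standard even cycle with two perfect matchings, and is akin to known hardness results for disjoint matchings \cite{Fri83,Pal14}.

{\bf Contributions.} First, we turn a formula into one $\mpp$ instance such that a satisfying assignment gives a solution with two time steps, while any solution with two moves per robot, however timed, gives a satisfying assignment. This proves hardness for the four objectives together (Theorem~\ref{t:main}). The gadgets are cycles and four-vertex paths, and there are no path lengths to tune and no intermediate problem. Second, we do the same for any fixed number $q\ge 2$ of groups, with one move per robot (Theorem~\ref{t:groups}). The time cases of this theorem are in \cite{YuLav15}, and the two-group distance cases were conjectured there. Total distance was settled in \cite{Gef26}; we know of no earlier proof for maximum distance. We do not revisit the Pareto examples of \cite{YuLav15}, which are independent of the complexity results.

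Section~\ref{sec:formulation} states the problems, and Section~\ref{sec:structure} collects three general facts about solutions. The reductions appear in Sections~\ref{sec:main} and~\ref{sec:groups}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:formulation}

\subsection{Multi-Robot Path Planning on Graphs}
Let $G=(V,E)$ be a connected simple undirected graph carrying robots $r_1,\ldots,r_n$, with pairwise distinct starts and pairwise distinct goals. A \emph{scheduled path} for $r_i$ is a sequence of vertices $p_i(0),p_i(1),\ldots$ that begins at the start of $r_i$, has consecutive terms equal or adjacent, and is eventually constant at the goal of $r_i$. A step with $p_i(t)\ne p_i(t+1)$ is a \emph{move}. Two robots \emph{meet} if they occupy the same vertex at the same time. They collide \emph{head-on} if they cross the same edge in opposite directions in the same step. In particular, the robots filling a cycle may rotate along it without collision.

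\begin{problem}[$\mpp$]
Given $G$ and the starts and goals, find a \emph{solution}: a scheduled path for each robot such that no two robots meet or collide head-on.
\end{problem}

In the version with \emph{groups}, the robots and goals are partitioned into groups, each having as many goals as robots, and a robot may finish at any goal of its group.

\subsection{Optimal Formulations}
Write $len(p_i)$ for the number of moves of $r_i$, and $t_i$ for its \emph{arrival time}, the first time from which it remains at its goal.\footnote{This is the usual convention. The definition in \cite{YuLav15} can also be read as forbidding a robot to leave its goal once there. Our hardness proofs hold unchanged under that reading. So does membership in NP when $K$ is polynomially bounded, as it is in our reductions. For $K$ in binary, Lemma~\ref{l:np} uses the usual convention.} Each of the following problems takes an $\mpp$ instance and an integer $K$, and asks whether some solution has cost at most $K$.

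\begin{center}
\begin{tabular}{lll}
\hline\hline
Problem & Objective & Cost\\
\hline
$\tmpp$ & total arrival time & $\sum_i t_i$\\
$\mmpp$ & makespan & $\max_i t_i$\\
$\dmpp$ & total distance & $\sum_i len(p_i)$\\
$\mmdmpp$ & maximum distance & $\max_i len(p_i)$\\
\hline\hline
\end{tabular}
\end{center}

\subsection{The $\sat$ Problem}
The input of $\sat$ is a list of $m$ clauses, each a disjunction of three literals. Deciding whether some truth assignment satisfies every clause is NP-complete \cite{GarJoh79}. We assume that every variable occurs in some clause.

\section{Structure Common to the Four Objectives}\label{sec:structure}
The lemmas of this section hold both for labeled robots and for groups. The first lets us treat the objectives together.

\begin{lemma}\label{l:bounds}
Suppose that each of the $n$ robots needs at least $d$ moves to reach a goal permitted to it. Set $K=nd$ for the two total costs and $K=d$ for the two maximum costs. Then a solution of makespan $d$ meets all four bounds, and in a solution that meets any one of them, every robot moves exactly $d$ times.
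\end{lemma}
{\sc Proof.} Both claims follow from $d\le len(p_i)\le t_i$ for all $i$.~\qed

The second lemma is all that we need to know about waiting.

\begin{lemma}\label{l:opposite}
In a solution, the first moves of two robots cannot cross the same edge in opposite directions. Neither can their last moves.
\end{lemma}
{\sc Proof.} Let the first moves be $v\to w$ and $w\to v$. If they are simultaneous, they collide head-on. Otherwise, the robot that moves earlier meets the other, which is still at its start. For last moves, run the solution backward in time.~\qed

\begin{lemma}\label{l:np}
The four problems are in NP.
\end{lemma}
{\sc Proof.} Yu and Rus \cite{YuRus14} showed that if one configuration of labeled robots on a connected graph can be reached from another by moves to empty vertices and rotations of full cycles, then $O(|V|^3)$ such operations suffice. Each operation is a legal step, and each legal step splits into such operations. So a solvable instance has a solution with $O(|V|^3)$ steps and all costs at most some $B=O(|V|^4)$. If $K\ge B$, this solution is a certificate. If $K<B$, take a solution of cost at most $K$ and delete the steps in which nobody moves. No cost increases, and at most $nK$ steps remain.~\qed

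\section{Computational Complexity of Time- and Distance-Optimal $\mpp$ Formulations}\label{sec:main}
Given a $\sat$ instance, we form a graph $H$ as the disjoint union of the following gadgets.

{\bf Clause gadgets.} A clause $a\vee b\vee c$ gives a path $u_1u_2u_3u_4$ whose vertices carry the literals $a,b,b,c$, in this order.

{\bf Variable gadgets.} A variable gives a cycle with a chosen \emph{forward} direction. The cycle consists of disjoint \emph{blocks} of three consecutive vertices, one block for each path vertex $u$ that carries this variable or its negation. Let $g(u)$ be the middle vertex of the block of $u$. Let $e_u$ be the vertex just after $g(u)$ if the literal of $u$ is positive, and the vertex just before $g(u)$ if it is negative.

\begin{theorem}\label{t:main}
$\tmpp$, $\mmpp$, $\dmpp$, and $\mmdmpp$ are NP-complete. They remain so when every robot starts at distance two from its goal, with $K=2n$ for the total costs and $K=2$ for the maximum costs.
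\end{theorem}
{\sc Proof.} {\bf Instance construction.} Put a robot on each vertex $v$ of $H$, call it robot $v$, and give it the goal $g(v)$. For a path vertex, $g(v)$ was defined above. For a cycle vertex, $g(v)$ is a new vertex. The graph $G$ has the edges of $H$ and the following edges (see Fig.~\ref{fig:gadget}).
\begin{itemize}
\item[(i)] For each vertex $v$ of $H$, join $g(v)$ to every $H$-neighbor of $v$.
\item[(ii)] For each path vertex $u$, join $u$ to $g(e_u)$, which we call the \emph{exit} of $u$.
\end{itemize}
If $G$ is disconnected, add a vertex adjacent to one vertex of each component. It lies on no two-move route, since $v$ and $g(v)$ are already in the same component, and we ignore it. There are $16m$ robots and at most $28m+1$ vertices.

\begin{figure}[htp]
\begin{center}
\begin{tikzpicture}[
 st/.style={circle,draw,fill=black!15,minimum size=9mm,inner sep=0pt,font=\small},
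 nw/.style={circle,draw,minimum size=9mm,inner sep=0pt,font=\small}]
\node[st] (d) at (0,0) {};
\node[st] (g) at (2,0) {$g(u)$};
\node[st] (e) at (4,0) {$e_u$};
\node[st] (f) at (6,0) {};
\node[nw] (x) at (4,1.3) {$g(e_u)$};
\node[st] (u) at (4,2.6) {$u$};
\node[st] (w) at (2,2.6) {$u'$};
\draw (d)--(g)--(e)--(f);
\draw (u)--(w)--(g);
\draw (u)--(x)--(f);
\draw[line width=2pt] (x)--(g);
\draw[dashed] (-1,0)--(d);
\draw[dashed,->] (f)--(7.2,0) node[right,font=\small] {forward};
\node[font=\small,anchor=east] at (-1.1,0) {variable cycle};
\node[font=\small,anchor=east] at (-1.1,2.6) {clause path};
\end{tikzpicture}
\end{center}
\caption{\label{fig:gadget}A path vertex $u$ with a positive literal and a path neighbor $u'$. Shaded vertices are starts, and other edges are omitted. If robot $u$ takes its exit and robot $e_u$ goes backward, their last moves cross the thick edge in opposite directions.}
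\end{figure}

{\bf Routes.} We claim that every robot is at distance two from its goal, and that its two-move routes are exactly these: \emph{any robot $v$ may go through an $H$-neighbor of $v$, and a path robot may also go through its exit.}

For a cycle vertex $v$, the neighbors of $g(v)$ are the $H$-neighbors of $v$ and, if $v=e_u$, the path vertex $u$. This $u$ is not adjacent to $v$, because the only cycle vertices adjacent to path vertices are middles of blocks. For a path vertex $u$, the neighbors of $g(u)$ are the $H$-neighbors of $u$, the two ends of the block of $u$, and the goals of these two ends. Of the last four vertices, only the exit is adjacent to $u$. In neither case is the start a neighbor of the goal. This proves the claim.

Relate assignments to routes by sending all robots of a cycle forward if its variable is true, and backward if it is false. By the choice of $e_u$,
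\begin{equation}\label{e:key}
\text{robot $e_u$ takes the route $e_u\to g(u)\to g(e_u)$ if and only if the literal of $u$ is false.}
\end{equation}

{\bf Many-one reduction.} By Lemmas~\ref{l:bounds} and~\ref{l:np}, it suffices to show that a satisfying assignment gives a solution of makespan two, and that a solution with two moves per robot gives a satisfying assignment.

Take a satisfying assignment. In the first step, turn every cycle as the assignment prescribes. In every clause $a\vee b\vee c$ choose a true literal, and move the robots $u_1,u_2,u_3,u_4$ to
\[
(\text{exit},u_1,u_2,u_3),\qquad (u_2,\text{exit},\text{exit},u_3),\qquad\text{or}\qquad (u_2,u_3,u_4,\text{exit})
\]
according as the choice is $a$, $b$, or $c$. Distinct robots have distinct exits, so this step has no collision. In the second step, send every robot to its goal. The goals are distinct, so no robots meet. No move of this step enters a path vertex, and only the cycle robots leave the cycles. Hence a head-on collision would involve a robot $u$ moving from its exit $g(e_u)$ to $g(u)$ and robot $e_u$ moving the other way. This is excluded by~\eqref{e:key}, since only robots with true literals take their exits.

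Conversely, take a solution in which every robot moves twice. If a cycle robot first moves forward, then so does the next robot on the cycle, by Lemma~\ref{l:opposite}. Thus all robots of a cycle go the same way, which defines an assignment satisfying~\eqref{e:key}. Consider a clause. If none of its robots took its exit, then by Lemma~\ref{l:opposite} their first moves would have to be $u_1\to u_2$, hence $u_2\to u_3$, hence $u_3\to u_4$, leaving no first move for robot $u_4$. So some robot $u$ of the clause takes its exit, and its last move is $g(e_u)\to g(u)$. By Lemma~\ref{l:opposite}, the last move of robot $e_u$ is not $g(u)\to g(e_u)$. By~\eqref{e:key}, the literal of $u$ is true. Every clause is therefore satisfied.~\qed

\remark The middle literal is doubled for the sake of the time objectives. On a three-vertex path with only the middle literal true, both end robots would need the middle vertex at time one. The bound $K=2$ for the maximum costs cannot be lowered for labeled robots unless $\mathrm{P}=\mathrm{NP}$. Indeed, by Lemma~\ref{l:opposite}, $K=1$ is attainable exactly when every goal equals or is adjacent to its robot's start and no two robots must exchange places.~\rqed

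\section{Computational Complexity with Groups of Interchangeable Robots}\label{sec:groups}
When robots can choose among goals, one move per robot is enough to encode a formula.

\begin{theorem}\label{t:groups}
For every fixed $q\ge2$, the problems $\tmpp$, $\mmpp$, $\dmpp$, and $\mmdmpp$ with $q$ groups are NP-complete, even with $K=n$ for the total costs and $K=1$ for the maximum costs.
\end{theorem}
{\sc Proof.} {\bf Instance construction.} Call two of the groups red and blue. For a variable with $k$ occurrences, take a cycle on the integers modulo $4k$. Its even vertices are red starts and its odd vertices are red goals. If $o$ is the $j$-th occurrence of the variable, let $a_o=4j$, and let $b_o=4j-1$ if the occurrence is positive and $b_o=4j+1$ if it is negative. Make $b_o$ a blue start and $a_o$ a blue goal. For each clause, add two new blue starts, each adjacent to the three vertices $a_o$ of the clause, and two new blue goals, each adjacent to its three vertices $b_o$. Each of the other $q-2$ groups is one robot whose start and goal form a separate edge. Finally, make the graph connected by adding a vertex adjacent to all others. It is neither a start nor a goal, so no one-move route uses it. No robot starts on a goal of its own group, so Lemma~\ref{l:bounds} applies with $d=1$.

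Relate assignments to routes by sending each red robot of a cycle from $i$ to $i+1$ if the variable is true, and to $i-1$ if it is false. Then
\begin{equation}\label{e:key2}
\text{the red robot at $a_o$ moves to $b_o$ if and only if the occurrence $o$ is false.}
\end{equation}

{\bf Many-one reduction.} Given a satisfying assignment, move all robots in one step. The red robots follow the assignment, and the robots of the extra groups cross their edges. In each clause, choose a true occurrence $o$ and move the blue robot at $b_o$ to $a_o$. Send the robots at the other two $b$-vertices to the two new goals, and the robots at the two new starts to the other two $a$-vertices. Every goal receives exactly one robot, of the right group. Only the chosen edges $a_ob_o$ could be used by two robots, and~\eqref{e:key2} excludes this. So the makespan is one.

Conversely, suppose that every robot moves once. A red robot must move along its cycle. If the one at $i$ goes to $i+1$, then the one at $i+2$ must go to $i+3$. Thus all red robots of a cycle go the same way, which defines an assignment satisfying~\eqref{e:key2}. The blue goals adjacent to $b_o$ are $a_o$ and the two new goals of its clause. A clause has three vertices $b_o$, so for one of them the blue robot moves from $b_o$ to $a_o$. By Lemma~\ref{l:opposite}, the red robot at $a_o$ does not move to $b_o$, and by~\eqref{e:key2}, the occurrence $o$ is true. Lemmas~\ref{l:bounds} and~\ref{l:np} complete the proof.~\qed

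\section{Conclusion}\label{sec:conclusion}
On general graphs, the four optimal $\mpp$ problems are hard for a common reason: it is hard to choose short routes whose first moves and last moves avoid opposing one another. Waiting cannot remove such a conflict, so time and distance need no separate treatment. Two moves per robot suffice for hardness with labeled robots, and one move suffices with two groups. Our graphs need not be planar, and it would be interesting to find an equally short argument covering all four objectives on grids.

\end{document}
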